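# NN-Descent Finds the Nearest Neighbor Graph of Random Points in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze NN-Descent, a widely used heuristic for building the $K$-nearest neighbor graph. Each point keeps the $K$ best neighbors it has met, and it repeatedly introduces a sample of its neighbors and reverse neighbors to one another. We show that, on $n$ uniform points of the flat torus of dimension $d\ge2$ with the sup metric, and with samples of size proportional to $\sqrt K$, the method returns the exact graph after $O(nK^2\log n)$ distance evaluations. Lists of polylogarithmic length suffice, so the total work can be taken to be $n\,\mathrm{polylog}\,n$.

## 1 Introduction

A friend-of-a-friend algorithm builds a nearest neighbor graph by local improvement. It starts from a random graph and proposes the neighbors of a point's neighbors as replacements for its current ones. The standard example is NN-Descent, due to Dong, Charikar and Li [4]. It needs no coordinates, only the ability to rank candidates. It is used to build the graph in UMAP [7], and its speed underlies the subquadratic network reconstruction method of Peixoto [8].

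That speed is an empirical observation. Dong et al. report a cost of about $n^{1.14}$, and Baron and Darling [2, 3] report $O(nK^2\log n)$. Baron and Darling prove that the method is not subquadratic on generic ranking systems, so any guarantee must use geometry. For random points they give a heuristic by which the radius of each list shrinks geometrically. They make it rigorous for a different algorithm, which accepts candidates by a range query instead of ranking them, and they leave the ranking-based case open [2, Sec 4.2]. This leads to the following question.

> *On random points in a fixed dimension, does NN-Descent, started from a random graph and keeping only the $K$ best candidates of each point, reach the true nearest neighbor graph in nearly linear time?*

We prove that it does for uniform points on the torus with the sup metric, when $d\ge2$, $K$ is at least polylogarithmic, and the sample size is a large constant times $\sqrt K$. To our knowledge, this is the first bound of order $n\,\mathrm{polylog}\,n$ for a ranking-based version of the method on such data.

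There are two obstacles. First, an edge found in round $t$ can descend from $2^t$ initial edges, so independence is lost after about $\log\log n$ rounds, while about $\log n$ rounds are needed. Second, ranking makes each radius depend on the errors already made. A bound that loses a constant factor per round therefore loses a power of $n$ overall. We show that the process mixes within $O(\log\log n)$ rounds, and that local irregularities of the radii contract.

Section 2 describes the model and a population recursion. Section 3 gives the algorithm, relates it to earlier work, and states the result. Section 4 discusses its scope, and Section 5 contains the proofs.

## 2 Preliminaries

Let $X$ consist of $n$ independent uniform points of $\mathbb R^d/\mathbb Z^d$. We write $|x-z|$ for the sup distance and $Q(x,r)$ for the closed cube of radius $r$ about $x$. Almost surely, the distances from any one point are distinct.

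Suppose that each point receives $K/p$ candidates per round, each reached by two steps along the current lists. Let $Ka_t(y)$ be the intensity of all candidates met so far at displacement $y$. Ignoring fluctuations and repetitions gives $a_1\equiv1/p$ and
$$
\int_{|y|\le\rho_t}a_t=1,\qquad \ell_t=a_t\,1_{\{|y|\le\rho_t\}},\qquad a_{t+1}=a_t+p^{-1}\ell_t*\ell_t .\tag{2.1}
$$
The first equation defines the list radius $\rho_t$. Put
$$
\kappa=p^{1/d},\qquad m_t=n(2\rho_t)^d,\qquad T=\max\{t:m_t\ge K^{5/4}\},
$$
with $\rho_0=1/2$ and $m_0=n$. For small $p$, each round shrinks $\rho_t$ by a factor close to $\kappa$, and $T\le\log n$ (Lemma 5.1).

## 3 NN-Descent

### 3.1 Description

The parameters are a list length $K$ and a sample size $s$. The initial list $F_0(x)$ is a uniform $K$-subset of $X\setminus\{x\}$. Round $t=0,1,\dots$ has four steps, with all draws made independently.

1. Each $v$ draws a uniform $s$-subset $S_t(v)$ of $F_t(v)$.
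2. Each $v$ draws a uniform $s$-subset $S_t'(v)$ of $\{x:v\in S_t(x)\}$, taking the whole set if it has fewer than $s$ elements.
3. Every two distinct points of $S_t(v)\cup S'_t(v)$ are *introduced*, meaning that their distance is evaluated.
4. The list $F_{t+1}(x)$ consists of the $K$ nearest points introduced to $x$ so far.

The initial entries act as placeholders at infinite distance. Step 4 needs only the current list and the new candidates. A round costs at most $2ns^2$ distance evaluations. We write $R_t(x)$ for the distance from $x$ to the farthest member of $F_t(x)$.

### 3.2 Connections to other algorithms

#### 3.2.1 Connection to the original implementation

The procedure above is that of [4], with local joins and sampling rate $s/K$. We omit its early termination rule and its flags for incremental search. Thus each sample is drawn from the whole current list.

#### 3.2.2 Connection to range queries

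The algorithm analyzed in [2, Sec 6] achieves $O(n\log n)$ work on a homogeneous Poisson process, using range queries with geometrically decreasing radii. The recursion (2.1) expresses the same picture of shrinking radii. Here the algorithm is never told a radius, and the main task is to prove that ranking keeps every $R_t(x)$ near $\rho_t$.

#### 3.2.3 Connection to greedy search

In the last phase of the proof, a few lagging points find their neighbors by hill-climbing along correct lists. We bound their progress by exhibiting sample points near an ideal next position. This device appears in analyses of greedy search [9] and of hill-climbing on geometric graphs [1].

### 3.3 Convergence

**Theorem 3.1.** *For each $d\ge2$ there is $\Lambda_0$ such that, for each $\Lambda\ge\Lambda_0$, there are constants $c_1,c_2$ with the following property. Let $(\log n)^{c_1}\le K\le\sqrt n$, $s=\lceil\sqrt{\Lambda K}\rceil$ and $p=K/(4s^2)$. For $n$ large, the following hold with probability at least $1-1/n$.*

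*(i) Descent. For all $x\in X$ and $1\le t\le T$,*
$$|R_t(x)/\rho_t-1|\le2K^{-1/15}.$$
*In particular, after $T\le\log n$ rounds, each list lies among the $c_2K^{5/4}$ nearest neighbors of its owner.*

*(ii) Exact recovery. After $c_2K\log n$ rounds, each list consists of the true $K$ nearest neighbors. The total number of distance evaluations is $O(nK^2\log n)$.*

The proof is in Section 5. For a smaller target $k$, one can run the method with $K=\lceil(\log n)^{c_1}\rceil$ and truncate the lists. This gives the exact $k$-nearest neighbor graph in time $n\,\mathrm{polylog}\,n$.

## 4 Discussion

### 4.1 Other sampling rates

Our sample size makes the radii shrink by a constant factor per round. With $s=K$, the volumes should shrink by a factor of order $K$ per round, and our estimates do not cover that case. In particular, although the work in (ii) matches the pattern observed in [2, 3], we do not prove their conjectured bound of $2\log_Kn$ rounds without sampling. Nor do we treat constant $K$.

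### 4.2 Other spaces

We use the flat faces of cubes in Lemmas 5.3 and 5.9, and we make no claim for the Euclidean metric or for nonuniform densities. The condition $d\ge2$ enters through a contraction factor $\frac34+\frac1{4d}$, which equals one on the circle.

## 5 Proofs

### 5.1 Preliminaries

The letter $C$ and the notation $O(\cdot)$ now stand for constants depending only on $d$. We take $\Lambda_0$ large, so that $\kappa$ is small in terms of $d$. We write $f\lesssim g$ if $f\le(\log n)^cg$ with $c=c(d,\Lambda)$. The exponent $c_1$ is chosen last, so that these logarithmic factors are absorbed by the fixed powers of $K$ that occur. The notation $o(\cdot)$ refers to $n\to\infty$ and is uniform in time, location and $K$. Set
$$
\sigma=K^{-1/5},\qquad\theta=\sigma^{1/3},\qquad\varepsilon=\theta/\log^2n,\qquad\beta=\theta/\log^5n,\qquad w=\lceil C_0\log\log n\rceil,
$$
where $C_0=C_0(d)$ is fixed in the proof of Lemma 5.7.

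Matrices are indexed by $X$, and inequalities between them are entrywise. We write $\|Y\|$ for the spectral norm and $\|Y\|_+$ for the largest absolute row or column sum, so that $\|Y\|\le\|Y\|_+$. For a radius $R$, possibly depending on the row, define the truncation
$$[Y]_R(x,z)=Y(x,z)\,1\{|x-z|\le R(x)\}.$$
A *box* is a product of arcs of length at most $1/4$.

#### 5.1.1 The population recursion

**Lemma 5.1.** *For $t\ge1$, the function $(2\rho_t)^da_t$ is even and $C\kappa/\rho_t$-Lipschitz, and it equals $1+O(\kappa)$ on $Q(0,3\rho_t)$. Moreover, $m_{t+1}=pm_t(1+O(\kappa))$.*

*Proof.* The function has mean one on $Q(0,\rho_t)$, so the Lipschitz bound implies the pointwise bound. The Lipschitz bound is trivial for $t=1$. Suppose it holds at $t$, with $C\kappa\le1/100$. Then $\ell_t\le2(2\rho_t)^{-d}$, and $\ell_t$ has total variation at most $C'/\rho_t$, where $C'$ does not depend on $C$. Hence $a_{t+1}$ has Lipschitz constant at most $C''p^{-1}(2\rho_t)^{-d}/\rho_t$, with $C''$ also independent of $C$. Since $a_{t+1}(0)=p^{-1}(2\rho_t)^{-d}(1+O(\kappa))$, we get $\rho_{t+1}=\kappa\rho_t(1+O(\kappa))$. The induction closes with $C=4C''$. ∎

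The dilations $a_t^\lambda(y)=\lambda^{-d}a_t(y/\lambda)$ satisfy the same recursion, with radii $\lambda\rho_t$. Throughout, $\lambda\in1+n^{-1}\mathbb Z$ and $|\lambda-1|\le\theta$. For $t\ge1$, define
$$
A^\lambda_t(x,z)=n^{-1}a_t^\lambda(x-z)\,1\{|x-z|\le2\rho_t\},\qquad L_t^\lambda=[A_t^\lambda]_{\lambda\rho_t}.
$$
All entries of $L_0^\lambda$ are $1/n$. A superscript $*$ means $\lambda=1$.

#### 5.1.2 The sample

**Lemma 5.2.** *With probability at least $1-n^{-3}$, the following holds for all $1\le t\le T$ and all boxes $U$ with sides at most $50\rho_t$. We have $|\sum_{x\in X}f(x)-n\int f|\le\sigma m_t$ whenever $f$ is*

1. *$1_U$ times at most two functions $(2\rho_t)^da_t^\lambda(\cdot-y)$, with each $y$ within $50\rho_t$ of $U$; or*
2. *the indicator of $\{v\in U:v_i\le y+\rho_t\sum_{j\ne i}\psi_j(v_j)\}$, or of its strict version, where $|\psi_j|\le1$ and $\psi_j$ has total variation at most $4$.*

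*Also, every cube with expected count at least $30^{-d}K$ has a count within $1\%$ of its expectation.*

*Proof.* Round the parameters. Bound each $\psi_j$ above and below by step functions with mesh $\sigma\rho_t/C$ and values in $(\sigma/C)\mathbb Z$. This places $f$ between two bounded functions whose integrals differ by at most $\sigma m_t/(2n)$. They come from a fixed family of size $\exp(C\sigma^{-1}\log n)$. By Bernstein's inequality, each deviates by $\sigma m_t/2$ with probability at most $2\exp(-\sigma^2m_t/C)$. Since $\sigma^2m_t\ge K^{0.85}$, a union bound applies. The last assertion follows in the same way from a polynomial family of cubes. ∎

From now on we fix such a sample.

#### 5.1.3 Truncation

The next bound is a form of the classical estimate for triangular truncation [6].

**Lemma 5.3.** *For any radii $R(x)$, $\|[Y]_R\|\le(C\log n)^d\|Y\|$.*

*Proof.* Impose the constraint one coordinate at a time, ordering the columns by that coordinate. In each row, the retained arc is one prefix minus another, plus possibly the full row. A prefix is a disjoint union of dyadic intervals, at most one of each length. Retaining at most one dyadic interval of a given length in each row yields, after permuting rows, a block diagonal matrix whose blocks are submatrices of $Y$. Its norm is at most $\|Y\|$. ∎

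### 5.2 Results about one round

Let $\mathcal F_t$ be generated by $X$ and the samples of the rounds before $t$. Let row $v$ of $L_t$ be the uniform distribution on $F_t(v)$. In round zero we replace $F_0(v)$ by $X\setminus\{v\}$, which leaves the law of $S_0$ unchanged. Define
$$
W_t(v,x)=\frac{1\{x\in S_t(v)\}+1\{x\in S_t'(v)\}}{2s},
$$
$$
\pi_t=\frac1{\max(1,L_t^\top1)},\qquad P_t=\tfrac12\big(L_t+\operatorname{diag}(\pi_t)L_t^\top\big).
$$

**Lemma 5.4.** *Suppose that the column sums of $L_t$ lie in $[1/2,2]$, and fix a function $g$. Given the past, with probability at least $1-\exp(-K^{1/20})$,*
$$
\|W_t-P_t\|\le\sigma,\qquad\|(W_t-P_t)g\|_\infty+\|(W_t-P_t)^\top g\|_\infty\le\sigma\|g\|_\infty .
$$

*Proof.* Give each arc $(x,v)$, $v\in F_t(x)$, two independent uniform labels. Perform step 1 by taking the smallest first labels, and step 2 by taking the smallest second labels. Let $q=s/|F_t(x)|$. Define $W^\eta$ like $W_t$, but with fixed thresholds: put $v$ in $S(x)$ if the first label is at most $q(1+\eta)$, and put $x$ in $S'(v)$ if in addition the second label is at most $\pi_t(v)+6\eta$.

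Take $\eta=\sigma/C$ with $C$ large. Chernoff bounds give $W^{-\eta}\le W_t\le W^\eta$. Indeed, the forward counts have means $s(1\pm\eta)$. The number of arcs into $v$ with labels below $q(1+\eta)$ and $\pi_t(v)-6\eta$ has mean at most $s(1-\eta)$. If $\pi_t(v)+6\eta<1$, the number with labels below $q(1-\eta)$ and $\pi_t(v)+6\eta$ has mean at least $s(1+\eta)$. Chernoff bounds also give $\|W^\eta-W^{-\eta}\|_+\le\sigma/4$.

The matrix $W^0$ has mean $P_t$. It is a sum of independent terms of norm $O(1/s)$, with variance parameter $O(1/s)$. The matrix Bernstein inequality [10] says that a sum of independent centered $n\times n$ matrices of norm at most $b$, with variance parameter $V$, has norm exceeding $y$ with probability at most $2n\exp(-y^2/(2V+2by/3))$. Apply it to $W^0-P_t$, and apply its scalar form to the products with $g$. The total failure probability is at most $Cn\exp(-s\sigma^2/C)$, and $s\sigma^2\ge K^{1/10}$. ∎

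Put $A_t(x,z)=1/K$ if $x,z$ were introduced before round $t$ and $|x-z|\le2\rho_t$, and put $A_t(x,z)=0$ otherwise. Counting introductions with multiplicity gives
$$A_t\le B_t:=p^{-1}\sum_{u<t}[W_u^\top W_u]_{2\rho_t}.$$
For any sequence of matrices $M=(M_u)$, we have $B_t=D_t[M]+N_t[M]$, where
$$
\begin{aligned}
D_t[M]&=p^{-1}\sum_{u<t}\big[W_u^\top M_u+M_u^\top W_u-M_u^\top M_u\big]_{2\rho_t},\\
N_t[M]&=p^{-1}\sum_{u<t}\big[(W_u-M_u)^\top(W_u-M_u)\big]_{2\rho_t}.
\end{aligned}
$$
Write $D_t^\lambda,N_t^\lambda$ when $M_u=L_u^\lambda$, and put $\Delta_u^\lambda=W_u-L_u^\lambda$. Let $\mathcal G$ consist of the functions $1_U$ and $m_tL_t^\lambda(\cdot,z)1_U$, where $U$ is a box, $z\in X$ and $1\le t\le T$. These are polynomially many functions on $X$, and $\mathcal G$ is closed under multiplication by box indicators.

### 5.3 Proof of Theorem 3.1

Let $\mathcal E_t\in\mathcal F_t$ be the event that, for all $1\le u\le t$:

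- **(a)** $|D_u^*-A_u^*|\le\theta/m_u$ entrywise;
- **(b)** $\|(A_u-D_u^\lambda)g\|_\infty\le\beta$ for all $\lambda$ and all $g\in\mathcal G$;
- **(c)** $\|N_u^*\|\le\theta^{3/2}$;
- **(d)** $\big\|[A_{u-1}+p^{-1}W_{u-1}^\top W_{u-1}]_{2\rho_u}-A_u\big\|_+\le\sigma$.

We first record some consequences for $1\le u\le t$. By (d), $\|B_u-A_u\|_+\le T\sigma$. Let $I_u=[(1-2\theta)\rho_u,(1+2\theta)\rho_u]$. By (a), (b) and Lemma 5.2, for every box $U$ and all $r<r'$ in $I_u$,
$$
A_u1_U\le\frac{2|X\cap U|}{m_u}+\beta,\qquad
\sum_{z:\,r<|x-z|\le r'}A_u(x,z)=\frac{d(r'-r)}{\rho_u}(1+O(\kappa))+O(\beta).\tag{5.1}
$$
Row $x$ of $A_u$ gives $Q(x,\rho_u)$ a mass within $2\theta$ of one. Hence
$$
R_u(x)\in I_u,\qquad L_u=[A_u]_{R_u},\qquad P_u\le A_u,\qquad\|A_u\|_+\le C.\tag{5.2}
$$
Since $A_u$ is symmetric, (5.1) also gives
$$
\|L_u-[A_u]_{\rho_u}\|_++\|\pi_u-1\|_\infty+\|P_u-[A_u]_{\rho_u}\|_+\le C\theta.\tag{5.3}
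$$
In particular, Lemma 5.4 applies in round $u$. Finally, (a), (c), (d) and Lemma 5.3 give
$$
\|A_u-A_u^*\|+\|P_u-L_u^*\|\le C\theta.\tag{5.4}
$$

We say that a statement holds *with overwhelming probability* (w.o.p.) on $\mathcal E_t$ if it holds there outside a union of at most $n^{Cw}$ events, each of probability at most $\exp(-K^{1/20})$. If the statement concerns a given test function, the exceptional event may depend on that function. For example, w.o.p. on $\mathcal E_t$, we have $\|\Delta_u^*\|\le C\theta$ and $\|W_u\|_+\le C$ for $0\le u\le t$.

We will also compare different choices of $M$. Suppose that $M_0=M_0'$. Suppose that, for $u\ge1$, the matrices $M_u,M'_u$ have entries $O(1/m_u)$ and vanish beyond distance $2\rho_u$. Suppose finally that their entries differ by $O(\eta/m_u)$, except when the distance lies in an interval of length $O(\eta\rho_u)$. By (5.1) and Lemma 5.4, $W_u^\top$ gives the corresponding shells mass $O(\eta+\beta)$. Since $p^{-1}\sum_{u<j}m_u^{-1}\le C/m_j$, w.o.p. on $\mathcal E_t$,
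$$
|D_j[M]-D_j[M']|\le C(\eta+\beta)/m_j\qquad(j\le t+1).\tag{5.5}
$$
This holds simultaneously for all such $M,M'$.

**Proposition 5.5.** *The event $\mathcal E_T$ has probability at least $1-n^{-3}$.*

*Proof.* We show that $\mathcal E_{t+1}$ holds w.o.p. on $\mathcal E_t$, where $\mathcal E_0$ is the sure event. We use four lemmas, whose proofs are given afterwards. In them, $\tau=\max(t-2w,0)$.

**Lemma 5.6 (repetitions).** *W.o.p. on $\mathcal E_t$, each $B_u$ with $1\le u\le t$ is a sum $D+N$ of symmetric matrices with $|D-A_u^*|\le C\theta/m_u$ and $\|N\|\lesssim\sigma^2$. Moreover, (d) holds at time $t+1$.*

**Lemma 5.7 (forecast).** *Let $t\ge1$. There are $\mathcal F_\tau$-measurable matrices $0\le W_u^-\le W_u^+$ for $\tau\le u\le t$, and $\mathcal F_\tau$-measurable functions $\pi_t^\pm$ and $R_t^\pm\in I_t$, for which the following hold w.o.p. on $\mathcal E_t$.*

1. *For a given $\mathcal F_\tau$-measurable $g$ with $0\le g\le1$, we have $W_u^-g-\delta\le W_ug\le W_u^+g+\delta$, where $\delta\lesssim\sigma$ is deterministic. The same holds for the transposes. Also, $\pi_t^-\le\pi_t\le\pi_t^+$ and $R_t^-\le R_t\le R_t^+$.*
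2. *The sum of $(W_u^+-W_u^-)1$ over any cube of radius $10\rho_u$ is $\lesssim\sigma m_u$. Over any cube of radius $10\rho_t$, the sum of $\pi_t^+-\pi_t^-$ is $\lesssim\sigma m_t$, and $R_t^+-R_t^-\le C\beta\rho_t$ at all but $\lesssim\sigma m_t/\beta$ points.*
3. *If $u\ge t-w$, then $W_u^+\le Y+Z$, where $Y,Z\ge0$, the entries of $Y$ are $\lesssim1/m_u$, and $\|Z\|_+\le\log^{-10}n$.*

**Lemma 5.8 (mixing).** *Let $t\ge1$. Let $\Sigma$ be a union of $O(1)$ boxes containing $O(\theta m_t)$ sample points, and let $f$ be a given $\mathcal F_\tau$-measurable function with $|f|\le C(\theta+1_\Sigma)$. W.o.p. on $\mathcal E_t$,*
$$
\|(A_t-A_t^*)f\|_\infty\le\theta\log^{-9}n+C\beta\,1\{\Sigma\ne\emptyset\}.\tag{5.6}
$$
*Suppose instead that $|f|\le C\theta$, and that $f$ lies between given $\mathcal F_\tau$-measurable functions whose difference sums to $\lesssim\sigma m_t$ over every cube of radius $2\rho_t$. Then w.o.p. on $\mathcal E_t$, both $L_tf$ and $W_t^\top f$ equal $L_t^*f+O(\theta\log^{-9}n)$.*

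**Lemma 5.9 (stability).** *For $t<T$, w.o.p. on $\mathcal E_t$, (a) holds at time $t+1$.*

Conditions (a) and (d) at time $t+1$ are thus covered. Condition (c) holds because Lemma 5.3 gives $\|N_{t+1}^*\|\lesssim\theta^2$.

For (b), fix $x$, $\lambda$ and $g\in\mathcal G$, and absorb the indicator of $Q(x,2\rho_{t+1})$ into $g$. Then
$$
(A_{t+1}-D_{t+1}^\lambda)g(x)=p^{-1}\sum_{u\le t}\big((\Delta_u^\lambda)^\top\Delta_u^\lambda g\big)(x)+O(T\sigma).
$$
The term $u=0$ in the sum is $O(\sigma)$ by Lemma 5.4. For $u\ge1$, put $f=\Delta_u^\lambda g$. By Lemma 5.4, (5.3), (a) and (b), we have $|f|\le C\theta$. Lemma 5.7 at time $u$ supplies the bounds on $f$ needed for the second part of Lemma 5.8. Since $\|L_u^\lambda-L_u^*\|_+\le C\theta$, we get $|(\Delta_u^\lambda)^\top f|\le C\theta\log^{-9}n$. There are at most $\log n$ terms, so the total is at most $\beta$. ∎

*Proof of Lemma 5.6.* Suppose that we have decompositions $B_u=D+N$ for $1\le u\le t$, with $D$ as stated and $\|N\|\le\eta$. Conditions (a) and (c) provide them with $\eta=\theta^{3/2}$. Define $M_0=L_0^*$ and, using the matrix $D$ of time $u$,
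$$M_u=\tfrac12\big([D]_{R_u}+\operatorname{diag}(\pi_u)[D]_{R_u}^\top\big).$$
Lemmas 5.3 and 5.4 give $\|W_u-M_u\|\lesssim\eta+\sigma$, and hence $\|N_u[M]\|\lesssim(\eta+\sigma)^2$. By (5.5), $D_u[M]$ is within $C\theta/m_u$ of $A_u^*$. Two applications of this step prove the first assertion.

Now let $t\ge1$. The entries of $B_t^2-N^2=DB_t+B_tD-D^2$ are $O(1/m_t)$, and each row of $N^2$ has Euclidean norm $\lesssim\sigma^4$. Using $A_t\le B_t$,
$$
\sum_zA_t^2(x,z)^2\lesssim m_t^{-1}+\sigma^8,\qquad
\sum_zA_t(x,z)A_t^2(x,z)\lesssim m_t^{-1}+K^{-1/2}\sigma^4.\tag{5.7}
$$

Call a pair of arcs sampled in step 1 a *route* from $x$ to $z\ne x$ if it forms a path $x,v,z$, with any orientations. The off-diagonal part of row $x$ of the matrix in (d) sums to at most $J/K$, where $J$ counts the following sampled configurations:

- a route from $x$ to a point $z$ with $A_t(x,z)>0$;
- two routes from $x$ to the same point, with different middle points;
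- two distinct routes from $x$ to the same point, with the same middle point.

Any $j$ given arcs are all sampled with probability at most $q^j$, where $q=s/K$. Give a configuration with $j$ arcs the weight $q^j$. By (5.7), the first two kinds have total weight $\lesssim K^2(m_t^{-1}+K^{-1/2}\sigma^4+\sigma^8)\lesssim K^{3/4}$. The third kind has total weight $O(K^2q^3)$.

If a nonempty set of arcs is prescribed, the total weight of its completions, counting only the other arcs, is at most $C(1+Kq+K^2q^3)\lesssim K^{1/2}$. This is because each unspecified point has $O(K)$ possible values. Expanding $J^k$ one configuration at a time, as in [5], gives
$$(\mathbb EJ^k)^{1/k}\lesssim K^{3/4}+(4k)^4K^{1/2}.$$
With $k=\lceil K^{1/20}\rceil$, Markov's inequality gives $J\lesssim K^{3/4}$ w.o.p.

In round zero the first kind is absent, $q=s/(n-1)$, and each unspecified point has at most $n$ values. Since $n\ge K^2$, the same bounds hold. Finally, the diagonal entries in (d) are $\lesssim1/s$, and the matrix is symmetric. This proves (d). ∎

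*Proof of Lemma 5.7.* If $\tau\ge1$, start with $A_\tau^\pm=A_\tau$. If $\tau=0$, start with $A_0^\pm=0$ and $W_0^\pm=P_0$. Let $\delta_u=(C/p)^{u-\tau}\sigma$ with $C$ large. For $u\ge1$, define
$$
R_u^\pm(x)=\inf\{r\in I_u:A_u^\mp1_{Q(x,r)}(x)\ge1\pm\delta_u\},
$$
taking $\max I_u$ if the set is empty. Then define
$$
L_u^\pm=[A_u^\pm]_{R_u^\pm},\qquad
\pi_u^\pm=\frac1{\max(1,(L_u^\mp)^\top1\mp\delta_u)},\qquad
W_u^\pm=\tfrac12\big(L_u^\pm+\operatorname{diag}(\pi_u^\pm)(L_u^\pm)^\top\big).
$$
For $u\ge\tau$, set
$$A_{u+1}^\pm=[A_u^\pm+p^{-1}(W_u^\pm)^\top W_u^\pm]_{2\rho_{u+1}}.$$
All these objects are $\mathcal F_\tau$-measurable, and each lower object is at most the corresponding upper one.

*Parts 1 and 2.* Say that a matrix is *bracketed with error $\delta$* if it and its transpose satisfy the inequalities in part 1. Put $G_u=(A_u^+-A_u^-)1$. We prove the following together by induction:

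- $A_u$ is bracketed with error $\delta_u$;
- the entries of $A_u^+$ are at most $\delta_u$;
- $G_u\le\delta_u\theta/\sigma$ everywhere;
- $G_u$ sums to at most $\delta_um_u$ over every cube of radius $\rho_u$.

These bounds imply $\|A_u^+\|_+\le C$, since $\delta_u\lesssim\sigma$.

Testing against boxes gives $R_u^-\le R_u\le R_u^+$. For each $x$, test $A_u$ against
$$z\mapsto g(z)1\{|x-z|\le R_u^\pm(x)\}\qquad\text{and}\qquad z\mapsto g(z)1\{|x-z|\le R_u^\pm(z)\}.$$
By the symmetry of $A_u$, this shows that $L_u$ is bracketed with error $\delta_u$. Hence $\pi_u^-\le\pi_u\le\pi_u^+$. Testing against $g$ and $\pi_u^\pm g$, and using Lemma 5.4, shows that $W_u$ is bracketed with error $\delta_u+\sigma$.

The functions $W_u^\pm g$ are again $\mathcal F_\tau$-measurable. We can therefore apply the bracket twice, and $W_u^\top W_u$ is bracketed with error $O(\delta_u)$. With (d), this brackets $A_{u+1}$. Each step replaces a test function by polynomially many others, so there are at most $n^{Cw}$ exceptional events.

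Next we bound the gaps. Row $x$ of $L_u^+-L_u^-$ sums to at most $2G_u(x)+3\delta_u$. This is clear if $R_u^-(x)=R_u^+(x)$. Otherwise, $A_u^+$ gives mass at least $1-\delta_u$ to the closed inner cube, $A_u^-$ gives mass at most $1+\delta_u$ to the open outer cube, and the outer boundary carries at most one entry. By (5.1), column $x$ sums to at most $2G_u(x)+C\theta$.

These matrices vanish beyond distance $2\rho_u$, so local totals of column sums are bounded by local totals of row sums over a larger cube. The gap $\pi_u^+-\pi_u^-$ is at most the column gap of $L_u^\pm$ plus $2\delta_u$. Thus the row and column gaps of $W_u^\pm$ obey the two bounds on $G_u$, up to a factor $C$. Finally,
$$
(W^+)^\top W^+-(W^-)^\top W^-=(W^+)^\top(W^+-W^-)+(W^+-W^-)^\top W^-.
$$
So both gap bounds grow by a factor $O(1/p)$ per round, as does the largest entry. This closes the induction.

The $A_t$-mass between radii $R_t^-(x)$ and $R_t^+(x)$ is at most $2G_t(x)+4\delta_t$. By (5.1), $R_t^+-R_t^-\le C(G_t+\beta)\rho_t$. Markov's inequality completes part 2.

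*Part 3.* If $\tau=0$, the largest entry starts at $O(1/n)$ and grows by $O(1/p)$ per round, so we can take $Z=0$. Suppose that $\tau\ge1$, so that $u-\tau\ge w$. We use
$$W_j^+\le A_j^+,\qquad A_{j+1}^+\le A_j^++p^{-1}(A_j^+)^2.$$

Call a symmetric nonnegative matrix $Y$ *$(b,\eta)$-smoothing* if
$$\|(Yf-b\|f\|_1)_+\|_2\le\eta\|f\|_2\qquad\text{for all }f\ge0,$$
where the norms use counting measure. Its entries are then at most $b+\eta$. The property passes to smaller matrices, and the parameters add under sums. If $\|Y\|_+\le C$, then $Y^2$ is $(2Cb,\eta^2)$-smoothing. To see this, apply the property again to $(Yf-b\|f\|_1)_+$, whose $\ell^1$ norm is at most $C\|f\|_1$. By (5.4), $A_\tau$ is $(2/m_\tau,C\theta)$-smoothing.

We split $A_j^+=Y_{j,k}+Z_{j,k}$ as follows. Set $Z_{j,0}=0$. For $k\ge1$, set $Z_{\tau,k}=A_\tau$ and
$$
Z_{j+1,k}=\min\big\{A_{j+1}^+,\ Z_{j,k}+p^{-1}(Z_{j,k-1}A_j^++A_j^+Z_{j,k-1})\big\}.
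$$
Then $Y_{j+1,k}\le Y_{j,k}+p^{-1}Y_{j,k-1}^2$. Consequently $Y_{j,k}$ is $(b,\eta_k)$-smoothing, with $b\lesssim1/m_\tau$, $\eta_0\le C\theta$ and $\eta_k\le(2w/p)\eta_{k-1}^2$. For $k=\lceil\log_2\log_2n\rceil$ we get $\eta_k\le1/n$. So the entries of $Y_{u,k}$ are $\lesssim1/m_u$.

Let $U$ range over cubes of radius $2\rho_u$. For $\tau\le j\le u$ we have $m_j/m_u\lesssim1$. Hence (5.1) and $G_j\lesssim\theta$ give $A_j^+1_U\le Cm_u/m_j$. Put
$$\nu_{j,k}=(m_j/m_u)\max_U\|Z_{j,k}1_U\|_\infty.$$
Covering by such cubes gives $\|Z_{j,k}\|_+\le C\nu_{j,k}$. Since $m_{j+1}\le2pm_j$,
$$\nu_{j+1,k}\le2p\,\nu_{j,k}+C\nu_{j,k-1}.$$
For $p\le1/8$, induction yields $\nu_{j,k}\le C2^{-(j-\tau)}(4C)^k$. With $C_0$ large, $\|Z_{u,k}\|_+\le\log^{-10}n$. ∎

*Proof of Lemma 5.8.* Fix $x$ and restrict $f$ to $Q(x,2\rho_t)$. With $t'=\max(t-w,0)$, we have, at the point $x$,
$$
(A_t-A_t^*)f=(A_t-B_t)f+(D_t^*-A_t^*)f+N_{t'}^*f+p^{-1}\sum_{u=t'}^{t-1}(\Delta_u^*)^\top\Delta_u^*f.
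$$
The first two terms are $O(T\sigma+\theta^2)$. The third vanishes if $t'=0$. Otherwise $|N_{t'}^*|\le B_{t'}+D_{t'}^*$, and (5.1) bounds the third term by
$$C\theta2^{-w}+C\theta\beta+CT\sigma+C\beta1\{\Sigma\ne\emptyset\}.$$

Fix $u$ in the sum. By (5.1) and Lemma 5.4, $|\Delta_u^*f|\le C\theta$. This function is supported on the $O(m_u)$ points of $Q(x,4\rho_u)$, and $\|f\|_2\le C\sqrt{\theta m_u}$. The spectral bound on $\Delta_u^*$ therefore gives $\|\Delta_u^*f\|_1\le C\theta^{3/2}m_u$.

Apply Lemma 5.7 to the positive and negative parts of $f$. This places $\Delta_u^*f$ between two $\mathcal F_\tau$-measurable functions on that cube, with total gap $\lesssim\sigma m_u$. Let $g$ be the larger of their absolute values, capped at $C\theta$. Then $g$ is $\mathcal F_\tau$-measurable, and
$$|\Delta_u^*f|\le g\le C\theta,\qquad\|g\|_1\lesssim\theta^{3/2}m_u.$$
Parts 1 and 3 of Lemma 5.7 now give
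$$
|(\Delta_u^*)^\top\Delta_u^*f|\le(W_u^\top+L_u^*)g\le C\theta\log^{-10}n+\theta^{5/4}.
$$
Summing over at most $w$ values of $u$ proves (5.6).

For the second assertion, clip the two bounding functions to $[-C\theta,C\theta]$. For each of them, the assertion follows from (5.6), (5.3) and Lemma 5.4. It passes to $f$ because the matrices are nonnegative, and $L_t^*$ applied to the gap is $\lesssim\sigma$. ∎

*Proof of Lemma 5.9.* Fix $x_0\in X$. For a time $u\ge1$ and a dilation $\lambda$, put
$$
H_u=D_u^\lambda-A_u^\lambda,\qquad
h_u=m_u\max_{x\in Q(x_0,10\rho_u),\,z}|H_u(x,z)|,\qquad
\alpha_u=[H_u]_{\lambda\rho_u}1 .
$$
Let $\bar\alpha_u\le2h_u$ be the maximum of $|\alpha_u|$ on $Q(x_0,10\rho_u)$.

In Steps 1–3, assume that $u\le t$ and $h_u=O(\varepsilon)$. Write $\rho=\lambda\rho_u$ and $\rho'=\lambda\rho_{u+1}$. The symbol $\mathrm{err}$ denotes any quantity that is $O(\kappa h_u)+o(\varepsilon)$.

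*Step 1: one round, to first order.* By (b),
$$\alpha_u(x)=A_u1_{Q(x,\rho)}(x)-1+O(\beta).\tag{5.8}$$
With (5.1), this gives, on $Q(x_0,10\rho_u)$,
$$d(R_u(x)/\rho-1)=-\alpha_u(x)+\mathrm{err}.\tag{5.9}$$
It follows that $\pi_u-1=O(\bar\alpha_u)+\mathrm{err}$ on $Q(x_0,3\rho)$.

For $x,z\in Q(x_0,12\rho_{u+1})$, put $g_z=m_uL_u^\lambda(\cdot,z)$ and $\Gamma(x,z)=(\Delta_u^\lambda)^\top g_z(x)$. By (2.1) and Lemmas 5.1 and 5.2, whenever $|x-z|\le2\rho_{u+1}$,
$$m_{u+1}H_{u+1}(x,z)=\Gamma(x,z)+\Gamma(z,x)+\mathrm{err}.\tag{5.10}$$
The inherited entry $H_u(x,z)$ contributes only $O(ph_u)$ here.

Define the signed shells
$$
\begin{aligned}
\chi_x(v)&=1\{|x-v|\le R_u(v)\}-1\{|x-v|\le\rho\},\\
\chi'_x(v)&=1\{|x-v|\le R_u(x)\}-1\{|x-v|\le\rho\}.
\end{aligned}
$$
Expand $P_u^\top g_z$, and use Lemma 5.4, (b), and the second part of Lemma 5.8 for $(\pi_u-1)g_z$. We obtain
$$
\Gamma(x,z)=\Big([H_u]_\rho g_z+\tfrac12A_u(\chi'_xg_z)+\tfrac12A_u(\chi_xg_z)+\tfrac12L_u^*((\pi_u-1)g_z)\Big)(x)+o(\varepsilon).\tag{5.11}
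$$
We have $g_z=(1+O(\kappa))1_{Q(z,\rho)}$, and $x,z$ lie within $O(\kappa\rho)$ of $x_0$. So the first term is $\alpha_u(x)+\mathrm{err}$. The last is $\Gamma_0+\mathrm{err}$, where $\Gamma_0=\frac12L_u^*(\pi_u-1)(x_0)$. By (5.9) and (5.1), every term is $O(\bar\alpha_u)+\mathrm{err}$. Thus
$$h_{u+1}\le C(\bar\alpha_u+\kappa h_u)+o(\varepsilon).\tag{5.12}$$

*Step 2: the faces.* Choose $\gamma\in[100\kappa,200\kappa]$ with $1/\gamma$ an integer. Use local coordinates centered at $x_0$. For a coordinate $i$ and a sign $\iota$, define the slab
$$V_{i,\iota}=\{v:|v_i-\iota\rho|\le\gamma\rho/2,\ \ |v_j|\le(1-\gamma)\rho\text{ for }j\ne i\}.$$
For $|y|\le\gamma\rho/4$, put
$$
\phi_{i,\iota}^\pm(y)=\frac1{m_u}\sum_{v\in X\cap V_{i,\iota}}\Big(1\{\iota(v_i-y)\le R_u(v)\pm C\beta\rho\}-1\{\iota(v_i-y)\le\rho\}\Big).
$$
These functions are $O(h_u)+o(\varepsilon)$ and have total variation at most $2$. They also satisfy $\int(\phi_{i,\iota}^+-\phi_{i,\iota}^-)\le C\beta\rho$.

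Suppose that $|x_i-z_i|>\sqrt\theta\,\rho$ for every $i$. For given $x$, this excludes a fraction $o(1)$ of the points $z\in Q(x,\rho')$. The parts of the two shells outside the slabs contribute $\mathrm{err}$ to (5.11). Inside $V_{i,\iota}$, only coordinate $i$ determines membership in the cubes. There the shells lie inside $Q(z,\rho)$ if $\iota=\operatorname{sgn}(z_i-x_i)$, and outside it otherwise.

Exactly half of the faces therefore count. By (5.9) and (b), the second term of (5.11) is $-\alpha_u(x)/4+\mathrm{err}$.

For the third term, bound $R_u$ by the forecasts $R_u^\pm$ of Lemma 5.7 at time $u$. Apply (5.6) to replace $A_u$ by $A_u^*$. Then use part 2 of Lemma 5.7 to replace $R_u^\pm$ by $R_u\pm C\beta\rho$. The exceptional points cost $\lesssim\sigma/\beta$, and this is $o(\varepsilon)$. Altogether, up to $\mathrm{err}$, $\Gamma(x,z)$ lies between the two values
$$
\Gamma_0+\tfrac34\alpha_u(x)+\tfrac12\sum_i\phi^\pm_{i,\operatorname{sgn}(z_i-x_i)}(x_i).
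$$

Now sum (5.10) over $z\in Q(x,\rho')$. Each sign occurs for a fraction $\frac12+o(1)$ of these points. Hence, for $x\in Q(x_0,10\rho_{u+1})$ and up to $\mathrm{err}$, $\alpha_{u+1}(x)$ lies between
$$
2\Gamma_0+\zeta(x)+\tfrac34\alpha_u(x)+\tfrac14\sum_{i,\iota}\phi_{i,\iota}^\pm(x_i),\tag{5.13}
$$
where
$$
\zeta(x)=\frac1{m_{u+1}}\sum_{z\in X\cap Q(x,\rho')}\Big(\tfrac34\alpha_u(z)+\tfrac12\sum_i\phi^+_{i,\operatorname{sgn}(x_i-z_i)}(z_i)\Big).
$$
We may use $\phi^+$ alone in $\zeta$, because each $v$ contributes to $\phi^+-\phi^-$ only on an interval of length $O(\beta\rho)$. Moving $x$ by at most $\gamma\rho'$ changes a fraction $O(\kappa)$ of the summands. So $\zeta$ is constant up to $\mathrm{err}$ on cubes of side $\gamma\rho'$.

*Step 3: contraction.* Say that $\alpha_u$ has *roughness $(\omega,\xi)$* if, on each cube of side $\gamma\rho$ inside $Q(x_0,3\rho)$, the sample points satisfy
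$$
\sum_i\psi_i^-(x_i)\le\alpha_u(x)-c\le\sum_i\psi_i^+(x_i)+\xi.
$$
Here the constant $c$ and the functions $\psi_i^-\le\psi_i^+$ may depend on the cube. The functions must take values in $[0,\omega/d]$, have total variation at most $4$, and satisfy $\int(\psi_i^+-\psi_i^-)=o(\varepsilon)\rho$. We use this notion for a bounded number of rounds at a time, with $\omega,\xi=O(\varepsilon)$.

Tile $V_{i,\iota}$ by cubes of side $\gamma\rho$. By (5.9), on each tile and up to $\mathrm{err}$,
$$
-c-\sum_{j\ne i}\psi_j^+(v_j)-\frac\omega d-\xi\ \le\ d\Big(\frac{R_u(v)}\rho-1\Big)\ \le\ -c-\sum_{j\ne i}\psi_j^-(v_j).
$$
Neither bound depends on $v_i$. Substitute these bounds into the definition of $\phi_{i,\iota}^\pm(y)$, and use part 2 of Lemma 5.2 to replace counts by volumes. The resulting signed volumes do not depend on $y$.

The slab has cross-section at most $(2\rho)^{d-1}$, and $n(2\rho)^{d-1}\rho/(dm_u)=(1+o(1))/(2d)$. Therefore all values of $\phi_{i,\iota}^+$ and $\phi_{i,\iota}^-$ lie in one interval of length
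$$\frac1{2d}\Big(\frac\omega d+\xi\Big)+\mathrm{err}.\tag{5.14}$$

The region $Q(x_0,12\rho_{u+1})$ lies in the cube of side $\gamma\rho$ centered at $x_0$. Take the functions $\psi_i^\pm$ of that cube. In (5.13), use as new functions
$$\tfrac34\psi_i^\pm+\tfrac14(\phi_{i,+}^\pm+\phi_{i,-}^\pm),$$
shifted by a constant. Their total variation is again at most $4$, and their integrated gap is $o(\varepsilon)\rho'$. Thus $\alpha_{u+1}$ has roughness
$$
\omega'=\Big(\frac34+\frac1{4d}\Big)\omega+\frac\xi4+\mathrm{err},\qquad\xi'=\frac34\xi+\mathrm{err}.
$$
Since $d\ge2$,
$$\omega'+4\xi'\le\tfrac78(\omega+4\xi)+\mathrm{err}.\tag{5.15}$$
On the central cube, $\alpha_u$ oscillates by at most $\omega+\xi$. Together with (5.14), this also bounds the oscillation of $\zeta$ over the whole region. Hence
$$
\operatorname{osc}_{Q(x_0,10\rho_{u+1})}\alpha_{u+1}\le C(\omega+\xi)+\mathrm{err}.\tag{5.16}
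$$

*Step 4: adjusting the scale.* Suppose that $h_u\le\varepsilon$ for some $\lambda$. Let $k=k(d)$ be an integer, chosen below. By (5.12), $h_{u+j}\le C_1^j\varepsilon$ for $j\le k+1$, with $C_1=C_1(d)\ge2$. The function $\alpha_u$ has roughness $(0,4\varepsilon)$. Apply (5.15) $k$ times and then (5.16). The oscillation of $\alpha_{u+k+1}$ on its region is at most
$$C\big((7/8)^k+\kappa C_1^{k+1}\big)\varepsilon+o(\varepsilon).\tag{5.17}$$

Let $a=\alpha_{u+k+1}(x_0)$. Choose a new dilation $\lambda'$ with $d(\lambda'/\lambda-1)=-a+O(1/n)$. By (5.8) and (5.1), this changes $\alpha_{u+k+1}$ by $-a(1+O(\kappa))+o(\varepsilon)$. So the new $\bar\alpha_{u+k+1}$ satisfies a bound of the form (5.17). By (5.5) and Lemma 5.1, the new $h_{u+k+1}$ is at most $CC_1^{k+1}\varepsilon$. One more application of (5.12) bounds $h_{u+k+2}$, for the dilation $\lambda'$, by an expression of the form (5.17).

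Choose $k$ large and then $\kappa$ small, both in terms of $d$ only. This gives $h_{u+k+2}\le\varepsilon$, with $|\lambda'-\lambda|\le C\varepsilon$.

At time one, the column sums of $W_0$ are $1+O(\sigma)$. Hence $h_1=O(\sigma)\le\varepsilon$ for $\lambda=1$. Repeating the preceding block of $k+2$ rounds, we find at every time $u\le t+1$ a dilation with $h_u\le C\varepsilon$ and $|\lambda-1|\le CT\varepsilon<\theta$. By (5.5), row $x_0$ of $D_{t+1}^*-A_{t+1}^*$ has entries of size at most $CT\varepsilon/m_{t+1}\le\theta/m_{t+1}$. Since $x_0$ is arbitrary, (a) follows. ∎

#### 5.3.1 Proof of (i)

The bound on the radii follows from Lemma 5.2, Proposition 5.5 and (5.2). At time $T$, the list of $x$ lies in $Q(x,2\rho_T)$, which contains at most $Cm_T\le CK^{5/4}/p$ points.

#### 5.3.2 Proof of (ii)

Define $r$ by $n(2r)^d=K$. By Lemma 5.2, a cube of radius $0.9r$ holds fewer than $K$ points, and a cube of radius $1.1r$ holds more than $K+1$. It therefore suffices to introduce all pairs within distance $1.1r$. Once two points within distance $0.9r$ are introduced, they remain in each other's lists. Call such points *linked*.

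Divide the rounds from $T$ onward into epochs of $\lceil10K\log n\rceil$ rounds. Two points linked to $v$ both belong to $S_t(v)$ with probability $s(s-1)/(K(K-1))\ge1/K$ in each round. Thus, except with probability $n^{-8}$ per epoch:

> (L) Any two points linked to a common point at the start of an epoch have been introduced by its end.

*Most pairs.* Partition the torus into equal cubic cells of side between $0.099r$ and $0.1r$. A *block* is a cube made of $9^d$ cells. It has diameter at most $0.9r$, and any two points within $0.7r$ share a block.

Fix a block with $k$ sample points, so that $K/C\le k\le K$. Restrict $B_T$ to the block and multiply by $n/(ka_T(0))$. By Lemmas 5.1 and 5.6, the result is
$$Y=k^{-1}11^\top+Y_1+Y_2,$$
where the entries of $Y_1$ are $O(\theta+K^{-1/(4d)})/k$ and $\|Y_2\|\lesssim\sigma^2m_T/K\lesssim K^{-0.15}$.

The top eigenvalue $\mu$ of $Y$ is $1+o(1)$, and the others have modulus at most $K^{-1/C}$. A nonnegative unit top eigenvector $\varphi$ satisfies $1^\top\varphi=(1-o(1))\sqrt k$. The equation $\mu\varphi=Y\varphi$ then shows that $\varphi(x)\ge1/(2\sqrt k)$ at all but $C\|Y_2\|^2k\lesssim K^{0.7}$ points. For two points satisfying this inequality,
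$$Y^j(x,z)\ge\mu^j/(4k)-K^{-j/C}>0$$
for some $j=j(d)$. So they are joined inside the block by a path of at most $j$ links. By (L), they are linked after $j$ epochs.

Call a point *good* if it is exceptional in no block. We have shown that all good points within $0.7r$ of each other become linked. Every cube of radius $2\rho_T$ contains $\lesssim K^{1/4}K^{0.7}$ points that are not good, which is $o(K)$. Hence each cell contains at least $K/C$ good points. Since list radii never increase, every list from time $T$ onward contains a good point.

*The remaining points.* Fix $x$, and let $y$ be the nearest good point in its current list. The distance $|x-y|$ never increases. Suppose that it exceeds $0.2r$. Move from $y$ toward $x$ by $0.2r$, and consider the cell reached. Its good points are linked to $y$, and they are closer to $x$ than $y$ is by at least $0.1r$. With probability at least $1/C$, the sample $S_t(y)$ contains one of them other than $x$.

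Independently, $y\in S_t(x)$ with probability $s/K$. At most $Cm_T$ lists contain $y$, so the expected number of other points that sample $y$ is at most $Cm_Ts/K$. By Markov's inequality,
$$\mathbb P\big(x\in S_t'(y)\mid\mathcal F_t\big)\ge\frac sK\cdot\frac K{Cm_T}\ge\frac{p}{CK^{3/4}}.$$
Thus $|x-y|$ drops by at least $0.1r$ with conditional probability at least $p/(CK^{3/4})$ in each round. At most $20\rho_T/r\lesssim K^{1/8}$ drops are needed. A Chernoff bound shows that, after one epoch and except with probability $n^{-8}$, every $x$ is linked to a good point $y(x)$ within distance $0.2r$.

*All pairs.* If $|x-z|\le0.3r$, then $y(x)$ and $y(z)$ are equal or linked. Two applications of (L) link $x$ and $z$.

Suppose now that all pairs within distance $b\le0.9r$ are linked. For a pair within $2b-0.2r$, any third sample point in the cell of its midpoint is linked to both ends. So the pair is introduced in the next epoch. Starting from $0.3r$, four epochs reach $0.4r$, $0.6r$, $r$, and finally more than $1.1r$.

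We have used $O(1)$ epochs, and the failure probabilities total less than $1/n$. Each round costs at most $2ns^2\le3\Lambda nK$ distance evaluations, which completes the proof. ∎
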